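# Convergence Rates of Neural Causal Partial Identification in Every Graph

Claude

*Autonomous unpublished manuscript*

## Abstract

Neural causal models bound a causal effect by optimizing it over all regularized models that nearly fit the data. Tan, Blanchet and Syrgkanis proved that this method is consistent and left finite-sample guarantees under hidden confounding open. We show that no rate exists at a fixed regularization level: in a Lipschitz instrumental variable model, every valid confidence interval can shrink arbitrarily slowly, even at a point-identified effect.

We then show that this happens only at exceptional levels. Consider any causal graph with continuous and categorical variables and mechanisms whose conditional densities are bounded above and below. If the true mechanisms are Lipschitz or the observed density is smooth, the sharp bounds can be estimated at a polynomial rate at almost every level, and uniformly on average over the level. When the largest confounded component has $m$ variables, the rate is $(\log n/n)^{1/(2m)}$ for categorical data, and smooth densities approach this exponent. No estimator can beat $n^{-1/(2(m-1))}$ in general. The main tool is a repair theorem, which turns an approximate fit into an exact fit without changing the graph.

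## 1 Introduction

When treatment and outcome have unobserved common causes, the data usually determine only a range of causal effects. The upper end of this range is

$$\sup_{M\in\mathcal M}\ \theta(M)\qquad\text{subject to}\quad P^M=P^*. \tag{1}$$

Here $\mathcal M$ is a class of causal models with a given graph, $\theta$ is the effect, and $P^*$ is the observed distribution. Replacing $\theta$ by $-\theta$ gives the lower end, so we discuss only (1).

Neural Causal Models (NCMs) parametrize the mechanisms by networks and replace the equality in (1) by a ball around the empirical distribution [2, 20]. Tan, Blanchet and Syrgkanis [18] showed that, under Lipschitz regularization, the limit points of the estimate lie between the true effect and the sharp bound of a larger Lipschitz class. Their proof uses compactness. They obtain a rate only without hidden confounding, and ask for one in general.

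The difficulty is that a model in the ball fits approximately, whereas (1) requires an exact fit. With continuous variables, an exact fit means infinitely many equations. When latent variables act on overlapping sets of nodes, the model class is also nonconvex, so the error cannot be removed by mixing with the true model.

We let the constraints depend on a level $\gamma$, such as the permitted strength of confounding, and write $\overline F(\gamma)$ for the value of (1). The contributions are the following.

- **There is no rate at a fixed level** (Theorem 4.1). This holds for every estimator, already with a continuous instrument and binary treatment and outcome.
- **Approximate fits can be repaired** (Theorems 3.2 and 3.6). In every graph, a model with bounded positive conditional densities that fits within $\varepsilon$ can be replaced by one that fits exactly. The level and the effect change by a power of $\varepsilon$.
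- **Polynomial rates hold in every graph** (Theorem 4.2). We construct an estimator satisfying
$$\overline F(\gamma)-\delta_n\le \hat F_n(\gamma)\le \overline F(\gamma+2\delta_n)+\delta_n$$
at all levels simultaneously, with $\delta_n$ polynomially small. Since $\overline F$ is monotone, the error is $O(\delta_n)$ on average and at almost every level.
- **The exponent must depend on the size of the confounded components** (Theorem 5.1). For categorical data, the worst-case exponent over components of size $m\ge2$ lies between $1/(2m)$ and $1/(2(m-1))$.

**Related Work.** For discrete variables, (1) is a linear or polynomial program [3, 7, 21]. Continuous variables are treated by generative models or basis expansions [2, 12, 18]. General rates for identified sets rest on error bounds or constraint qualifications that are assumed [6, 10]. The recent analysis of penalized discrete NCMs in [22] likewise assumes a smooth solution path. Rates are available when the bound reduces to a more explicit problem, such as conditional optimal transport [11]. Instability of graphically identified effects is studied in [4]. We know of no earlier uniform rate that covers all graphs, even for categorical data.

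The algebra behind the repair theorem is the recursive factorization of Tian and Pearl [19], which defines the nested Markov model [13]. The closest structural result is due to Evans [8], who proved for discrete variables that the latent variable model has full dimension in the nested model. Our result is quantitative, allows continuous variables, and holds at every model with bounded positive kernels.

Several ingredients are borrowed. Parities along a tree of latent variables appear in [16], the reduction to finite latent variables in [15], and repair by random sampling in property testing [1]. Using monotonicity in a parameter to discard a null set of bad values goes back to Struwe [17]. Generic constraint levels in finite-dimensional optimization are studied in [5].

**Organization of this paper.** Section 2 defines the models. Section 3 states the repair theorems. Section 4 gives the counterexample and the rates, and Section 5 gives the lower bound on the exponent. All proofs are in the appendices.

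## 2 Preliminary

Let $V$ be the vertex set of a directed acyclic graph. Write $\mathrm{pa}(v)$ for the parents of $v$, and put $\mathrm{fa}(v)=\{v\}\cup\mathrm{pa}(v)$ and $\mathrm{fa}(S)=\bigcup_{v\in S}\mathrm{fa}(v)$. The causal graph also specifies finitely many latent variables and the set $\mathrm{lat}(v)$ of those that act on $v$.

Two nodes are *siblings* if they share a latent variable. The words *connected* and *component* always refer to the sibling relation restricted to the set in question. We let $m$ be the size of the largest component of $V$.

Each state space $\mathcal X_v$ is a cube $[0,1]^{d_v}$ or a finite set with at least two elements. It carries the uniform probability measure $dx_v$. The total number of continuous coordinates is $D$.

**Definition 2.1 (Causal model).** A model $M$ consists of independent latent variables $U_j$ with values in standard Borel spaces, and measurable kernels $q_v(x_{\mathrm{fa}(v)};u_{\mathrm{lat}(v)})\ge0$ with $\int q_v\,dx_v=1$. For $S\subseteq V$ put

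$$Q^M_S(x)=\mathbb E\prod_{v\in S}q_v(x_{\mathrm{fa}(v)};U_{\mathrm{lat}(v)}).$$

The observed density is $p^M=Q^M_V$.

Sampling each node from its kernel with private noise gives a structural causal model. There is no bound on the dimension of the latent variables.

Throughout, $\Lambda\ge2$ is a fixed constant.

**Definition 2.2 (Causal query).** Fix a treatment set $T\subseteq V$ and a $\Lambda$-Lipschitz function $\varphi$ with $|\varphi|\le\Lambda$. The query is
$$\theta(M)=\int\varphi\,Q^M_{V\setminus T}\,dx.$$

This includes the average treatment effect (ATE) of a categorical treatment. It also includes mean outcomes when a continuous treatment is drawn from a Lipschitz density. Since $Q^M_{V\setminus T}$ integrates to one, $|\theta|\le\Lambda$.

A *rounding of resolution $N$* is a map $\omega(x)=(\omega_v(x_v))_{v\in V}$. At a categorical node, $\omega_v$ is the identity. At a continuous node, it divides the cube into $N^{d_v}$ equal subcubes and sends each subcube to one of its own points. A *cell* is a product of such subcubes and single categorical values. There are $K_N=O(N^D)$ cells.

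**Assumption 2.3 (Regularization scale).** For each $v$ we are given sets $\mathcal C_v(\gamma)$ of measurable functions of $x_{\mathrm{fa}(v)}$, increasing in $\gamma\in[0,2]$. Every $q\in\mathcal C_v(\gamma)$ satisfies:

1. $1/\Lambda\le q\le\Lambda$.
2. If $\sup|q'-q|\le\delta$, then $q'\in\mathcal C_v(\gamma+\Lambda\delta)$.
3. $q\circ\omega\in\mathcal C_v(\gamma+\Lambda/N)$ for every rounding $\omega$ of resolution $N$.

Here and below, a statement that raises the level is asserted whenever the new level is at most $2$.

Let $\mathcal M(\gamma)$ be the class of models with $q_v(\cdot\,;u)\in\mathcal C_v(\gamma)$ for all $v$ and $u$. The sharp bound is

$$\overline F(\gamma;p)=\sup\{\theta(M):M\in\mathcal M(\gamma),\ p^M=p\}.$$

Two examples satisfy Assumption 2.3 when $\Lambda$ is large.

- *Bounded confounding:* $1/(B+\gamma)\le q\le B+\gamma$, where $B\ge1$. No continuity is imposed. The level is a sensitivity parameter in the spirit of [14].
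- *Lipschitz mechanisms:* in addition, $|q(x)-q(x')|\le L\|x-x'\|+\gamma$. For suitable $B$ and $L$, level $0$ contains the Lipschitz propensities of [18] that are bounded away from zero. It also contains Lipschitz structural functions observed with truncated Gaussian noise of a fixed scale.

We next recall the equality constraints of the graph. A *sink* of $S$ is a node of $S$ with no child in $S$. Let $\mathcal R$ be the smallest family of sets that contains $V$ and is closed under deleting a sink and passing to a component. Let $\mathcal I$ consist of its nonempty connected members. Each has at most $m$ nodes.

**Definition 2.4 (Nested density).** A density $p$ with values in $[\Lambda^{-|V|},\Lambda^{|V|}]$ is *nested* if there are positive functions $Q_S(x_{\mathrm{fa}(S)})$, $S\in\mathcal R$, with $Q_V=p$, $Q_\emptyset=1$, and

$$\int Q_S\,dx_h=Q_{S\setminus h}\ \ \text{for every sink $h$ of $S$},\qquad Q_S=\prod_{A\text{ component of }S}Q_A. \tag{2}$$

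The functions $Q^M_S$ satisfy (2), because $x_h$ occurs only in $q_h$ and different components use different latent variables. Hence every model in $\mathcal M(2)$ has a nested density.

**Definition 2.5 (Regular densities).** Put $r=mD+2$.

- $\mathcal P_1$ consists of the densities of models whose kernels take values in $[1/\Lambda,\Lambda]$ and are $\Lambda$-Lipschitz in $x$.
- For an integer $s>r$, $\mathcal P_s$ consists of the nested densities with $\|p\|_{C^s}\le\Lambda$.

We always take $s=1$ or $s>r$. In the second case, smoothness is required only of the observed density.

**Notations.** Distances use the maximum over coordinates, and distinct categories are at distance one. Derivatives refer to continuous coordinates. We write $W$ for the Wasserstein-1 distance. The letter $C$ denotes constants that depend only on the graph, the state spaces, $\Lambda$ and $s$. Identities between functions of $x$ hold almost everywhere. Bounds and normalizations of kernels hold everywhere.

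## 3 Exact Repair of Causal Models

We want to change the density of a model in a prescribed way without adding any confounding to the graph.

Consider three variables $a,b,c\in\{\pm1\}$. Suppose one latent variable acts on $a,b$ and another on $b,c$. Append independent random signs $\sigma_1,\sigma_2$ to these latent variables, and add

$$\varepsilon^{1/3}\sigma_1a,\qquad \varepsilon^{1/3}\sigma_1\sigma_2b,\qquad \varepsilon^{1/3}\sigma_2c$$

to the three kernels. A product of one or two of these terms has mean zero. The density therefore changes by exactly $\varepsilon abc$, whatever the original model was. The results below extend this construction to arbitrary errors and graphs.

### 3.1 Measuring the Fitting Error

**Definition 3.1 (Network norm).** Let $S$ be connected. A *representation* of a function $f(x_{\mathrm{fa}(S)})$ is an identity

$$f=\mathbb E\prod_{v\in S}\xi_v(x_{\mathrm{fa}(v)};U'_{\mathrm{lat}(v)})$$

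with independent variables $U'_j$ and bounded measurable real factors $\xi_v$. Let $\|f\|_S$ be the infimum of $\prod_v\sup|\xi_v|$ over all representations. For nested densities $p,p'$, put

$$d(p,p')=\max_{S\in\mathcal I}\|Q_S-Q'_S\|_S.$$

Lemma B.1 shows that $d$ is well defined. Lemma B.2 shows that $\|\cdot\|_S$ satisfies the triangle inequality up to a constant.

**Theorem 3.2 (Repair).** *Let $M\in\mathcal M(\gamma)$, and let $p'$ be nested with $d(p^M,p')\le\varepsilon$. Then there is a model $M'\in\mathcal M(\gamma+C\varepsilon^{1/m})$ with*

$$p^{M'}=p',\qquad |\theta(M')-\theta(M)|\le C\varepsilon.$$

For regular densities, ordinary closeness controls $d$.

**Proposition 3.3.** *If $p,p'\in\mathcal P_s$, then $d(p,p')\le C\|p-p'\|_\infty^\kappa$. Here $\kappa=1$ if $D=0$. Otherwise $\kappa=1-r/s$ if $s>r$, and $\kappa=1/r$ if $s=1$.*

One consequence is that (2) is a locally complete list of constraints, also for continuous variables.

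**Corollary 3.4.** *Suppose $M$ has kernels bounded above and away from zero, and $p^M\in C^r$. Then every nested density sufficiently close to $p^M$ in $C^r$ is the density of a model with the same graph.*

### 3.2 Finite Model Construction

The models in $\mathcal M(\gamma)$ may be discontinuous, so the compactness argument of [18] does not apply to them. We make them finite by evaluating their kernels at random points.

Call a model *tabular of resolution $N$* if its kernels are constant on cells and each latent variable takes at most $K_N+2$ values. Such kernels can be computed by networks with step activations, as in [20], of size polynomial in $N$.

**Proposition 3.5.** *Let $p\in\mathcal P_s$ and $M\in\mathcal M(\gamma)$, with $\|p^M-p\|_1\le\varepsilon$. For $N\ge C$, there is a tabular model $M_N\in\mathcal M(\gamma+CN^{-1/3})$ of resolution $N$ such that*

$$|\theta(M_N)-\theta(M)|\le CN^{-1/3},\qquad d(p^{M_N},p)\le C\big(N^{-1/3}+N^{(m+1)D}\varepsilon\big).$$

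Combining this with Theorem 3.2 allows us to repair an error measured in total variation.

**Theorem 3.6.** *Put $c_0=1/[m(3(m+1)D+1)]$. Let $p\in\mathcal P_s$ and $M\in\mathcal M(\gamma)$, with $\|p^M-p\|_1\le\varepsilon$. Then some $M'\in\mathcal M(\gamma+C\varepsilon^{c_0})$ satisfies $p^{M'}=p$ and $|\theta(M')-\theta(M)|\le C\varepsilon^{c_0}$.*

## 4 Convergence Rates of Neural Causal Partial Identification

We begin with the obstruction. Fix $L\ge3$ and $\eta\in[0,1/4]$. Consider the instrumental variable graph $Z\to T\to Y$, with one latent variable acting on $T$ and $Y$. Let $\mathcal M_{\rm IV}$ consist of the models in which:

- $Z$ is uniform on $[0,1]$, and $T,Y$ are binary;
- $P(T=1\mid z,u)$ and $P(Y=1\mid t,u)$ lie in $[\eta,1-\eta]$;
- $P(T=1\mid z,u)$ is $L$-Lipschitz in $z$.

Let $\theta$ be the ATE.

**Theorem 4.1 (No rate at a fixed level).**

1. *For every sample size, every estimator of the sharp upper bound has worst-case expected absolute error at least $1/400$ over $\mathcal M_{\rm IV}$.*
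2. *For every positive sequence $a_n\to0$, there is $M^*\in\mathcal M_{\rm IV}$ with $P(T=t,Y=y\mid z)\ge1/128$ for all $t,y,z$, whose ATE is point identified and equals $0$. Nevertheless, for all large $n$, some $M_n\in\mathcal M_{\rm IV}$ satisfies*
$$\theta(M_n)\ge a_n,\qquad \mathrm{TV}(P^{M_n},P^{M^*})\le e^{-n}.$$

Thus any interval with coverage $1-\alpha$ over $\mathcal M_{\rm IV}$ has length at least $a_n$ with probability at least $1-2\alpha-ne^{-n}$ under $M^*$.

All models in the construction have a four-valued confounder. The case $\eta=0$ therefore rules out a rate in the setting of [18]. For $\eta>0$, the class is level $0$ of a scale satisfying Assumption 2.3: relax each defining constraint by a small multiple of $\gamma$.

We now turn to an arbitrary graph. Suppose that the data are $n$ independent samples from $p^*\in\mathcal P_s$, and that $p^*$ is the density of some model in $\mathcal M(0)$. Write $\overline F(\gamma)=\overline F(\gamma;p^*)$. Put $\delta_n=C_1(\log n/n)^{\zeta}$, where $C_1$ is a sufficiently large constant and $\zeta$ is as follows.

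| Setting | Exponent $\zeta$ |
|---|---|
| Categorical variables, $D=0$ | $1/(2m)$ |
| Observed density in $C^s$, $s>r$ | $(s-r)/[m(2s+D)]$ |
| Lipschitz kernels, $s=1$ | $1/[mr(D+2)]$ |

The estimator has two stages. First, project a standard density estimate onto $\mathcal P_s$ to obtain $\hat p_n$, as specified in Appendix C.2. Second, put $N=\lceil n^{4/c_0}\rceil$ and solve

$$\hat F_n(\gamma)=\sup\Big\{\theta(M):\ M\in\mathcal M(\gamma+\delta_n)\text{ tabular of resolution }N,\ \ \|p^M-\hat p_n\|_1\le N^{-1/4}\Big\}. \tag{3}$$

If there is no feasible model, set $\hat F_n(\gamma)=-\Lambda$.

**Theorem 4.2 (Rates in every graph).** *Suppose Assumption 2.3 holds and $n\ge C$. With probability at least $1-n^{-2}$,*

$$\overline F(\gamma)-\delta_n\ \le\ \hat F_n(\gamma)\ \le\ \overline F(\gamma+2\delta_n)+\delta_n\qquad\text{for all }\gamma\in[0,1]. \tag{4}$$

*Consequently, uniformly over $p^*$,*

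$$\mathbb E\int_0^1|\hat F_n(\gamma)-\overline F(\gamma)|\,d\gamma\le C\delta_n. \tag{5}$$

*For every $p^*$ and almost every $\gamma\in[0,1]$, almost surely $|\hat F_n(\gamma)-\overline F(\gamma)|=O(\delta_n)$.*

Coverage holds at every level: $\hat F_n(\gamma)+\delta_n$ is an upper confidence bound for the effect. Only the error estimate needs averaging, and an analyst can obtain it by drawing the level at random.

The data also indicate whether a chosen level is troublesome. For $2\delta_n\le\gamma\le1$, (4) places the sharp bound itself in the interval

$$\big[\hat F_n(\gamma-2\delta_n)-\delta_n,\ \ \hat F_n(\gamma)+\delta_n\big].$$

The same proof allows any search class in (3) that contains the stated tabular models and is contained in $\mathcal M(\gamma+\delta_n)$.

The repair theorem also applies directly to the Wasserstein ball used in [18]. For bounded positive kernels, it makes the compactness step there quantitative.

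**Corollary 4.3.** *Let $p^*\in\mathcal P_1$, and suppose the empirical distribution satisfies $W(P_n,P^*)\le\alpha$. Every $M\in\mathcal M(\gamma)$ with $\Lambda$-Lipschitz kernels and $W(P^M,P_n)\le\alpha$ satisfies*

$$\theta(M)\le\overline F(\gamma+C\alpha^{c_1};p^*)+C\alpha^{c_1},\qquad c_1=\frac1{mr(D+2)}.$$

## 5 Optimality of the Exponent

The root $\varepsilon^{1/m}$ in Theorem 3.2 reflects a statistical cost. A weak interaction among many variables can require a much larger amount of confounding at each of them. That confounding is then unavailable for increasing the effect.

**Theorem 5.1.** *For every $m\ge2$, there are a connected causal graph on $m$ categorical variables, a query, and a scale satisfying Assumption 2.3 with the following property. For all large $n$ and every estimator $\hat F$,*

$$\sup_{M\in\mathcal M(0)}\ \mathbb E_M\int_0^1|\hat F(\gamma)-\overline F(\gamma;p^M)|\,d\gamma\ \ge\ C^{-1}n^{-1/(2(m-1))}.$$

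The two distributions used in the proof are hard to distinguish at every level. Root-$n$ estimation therefore fails already with three variables, even after averaging over the level.

## 6 Conclusion

Lipschitz regularization alone gives no finite-sample rate under hidden confounding. For bounded positive conditional densities, however, sampling error can be exchanged for a small relaxation of the assumptions in every graph. This gives valid bounds at every level and polynomial accuracy at almost every level.

Several questions remain. The positive results do not cover noiseless continuous mechanisms. Repairing a Lipschitz model produces kernels that satisfy the Lipschitz inequality only up to a small additive error. The gap between $m$ and $m-1$ is open, and the dependence on $D$ has not been optimized. Finally, as in [18], the guarantees concern global optima, and we make no claim that gradient training finds them.

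## A Illustration of Notions in Section 2

In the instrumental variable graph, the components are $\{Z\}$ and $\{T,Y\}$, so $m=2$. The family $\mathcal I$ consists of $\{Z\}$, $\{T\}$ and $\{T,Y\}$. The corresponding functions $Q_S$ are $p(z)$, $p(t\mid z)$ and $p(t,y\mid z)$.

The set $\{Y\}$ is not in $\mathcal R$, and the interventional density $Q^M_{\{Y\}}$ is not determined by the observed density in general. The repair first corrects $p(z)$ and $p(t\mid z)$. It then corrects $p(t,y\mid z)$ without disturbing either.

## B Proof of the Repair Theorems

### B.1 Proof of Theorem 3.2

**Lemma B.1.** *The functions $Q_S$, $S\in\mathcal R$, are determined by the nested density $p$ and take values in $[1/C,C]$. For nested $p,p'$,*

$$\|Q_S-Q'_S\|_a\le C\|p-p'\|_a,\qquad a\in\{1,\infty\}.$$

*For each $k$, the map $p\mapsto Q_S$ is continuous in $C^k$ and preserves boundedness in $C^k$.*

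*Proof.* We use the formula of [19]. Fix a topological order, and let $A$ be a component of $S\in\mathcal R$. Initial segments of $S$ and of $A$ belong to $\mathcal R$, since they are obtained by deleting sinks.

For $v\in A$, the sets $S_{\le v}$ and $S_{<v}$ have the same components outside $A$. Hence (2) gives $Q_{S_{\le v}}/Q_{S_{<v}}=Q_{A_{\le v}}/Q_{A_{<v}}$, and so

$$Q_A=\prod_{v\in A}\frac{Q_{S_{\le v}}}{Q_{S_{<v}}}.$$

Each function on the right is obtained from $Q_S$ by integration. Thus every $Q_S$ is obtained from $p$ by a fixed finite sequence of integrations, products and quotients. On functions bounded above and away from zero, each of these operations has the stated properties. ∎

Call a representation *pure* if $\mathbb E\prod_{v\in A}\xi_v=0$ for every nonempty proper subset $A$ of $S$. Call it *centered* if $\int\xi_v\,dx_v=0$ for every $v$.

**Lemma B.2 (Sums).** *Let $S$ be connected. Suppose that each $f_i$ has a representation with all factors bounded by $a_i$, where $a=\sum_i a_i<\infty$. Then $\sum_if_i$ has a pure representation with all factors bounded by $a$. It is centered if the given representations are. In particular,*

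$$\Big\|\sum_if_i\Big\|_S^{1/|S|}\le\sum_i\|f_i\|_S^{1/|S|}. \tag{6}$$

*Proof.* Realize the given representations $(\xi_{i,v})_v$ on independent sets of latent variables. Choose a spanning tree of the sibling relation on $S$. For every tree edge $e$, append independent random signs $\sigma_{i,e}$, one for each $i$, to a latent variable shared by its endpoints. Put

$$\xi_v=\sum_i\xi_{i,v}\prod_{e\ni v}\sigma_{i,e}.$$

Expand $\prod_{v\in A}\xi_v$ for a nonempty set $A$. A term survives averaging over the signs only if every tree edge meeting $A$ has both endpoints in $A$, with the same index $i$. Since the tree is connected, this forces $A=S$ and all indices to agree. The surviving terms sum to $\sum_if_i$. The bound and the centering are immediate.

For (6), rescale each nearly optimal representation so that its factors have equal supremum norms. ∎

**Lemma B.3 (Centering).** *Let $S$ be connected and $\|f\|_S\le\varepsilon$. Suppose $\int f\,dx_h=0$ for every sink $h$ of $S$. Then $f$ has a pure, centered representation with all factors bounded by $C\varepsilon^{1/|S|}$.*

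*Proof.* If $\varepsilon=0$, then $f=0$. Otherwise take a representation with all factors bounded by $(2\varepsilon)^{1/|S|}$. Write $\xi_v=\xi_v^0+\bar\xi_v$, where $\bar\xi_v=\int\xi_v\,dx_v$.

For a sink $h$, the variable $x_h$ occurs only in $\xi_h$. Subtracting the integral over $x_h$ leaves $f$ unchanged and replaces $\xi_h$ by $\xi_h^0$. Do this at all sinks, and expand the remaining factors. We obtain at most $2^{|S|}$ terms. In each term, every factor is either centered or independent of its own variable. The latter case occurs only at non-sinks.

Fix a term and a node $v$ of the latter kind. Choose a child $w\in S$ of $v$. Let $t$ be the first coordinate of $x_v$, identifying a state space of size $k$ with $\{0,1/k,\dots,(k-1)/k\}$. The functions $g_1=\cos2\pi t$ and $g_2=\sin2\pi t$ have mean zero, and $g_1^2+g_2^2=1$.

Split the term into two. In the $l$-th part, multiply the factors at both $v$ and $w$ by $g_l$. This centers the factor at $v$. The factor at $w$ is multiplied by a function of a parent, so it remains centered, or independent of $x_w$, as it was.

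Repeating this at all such nodes gives at most $4^{|S|}$ terms with centered factors, each bounded by $2(2\varepsilon)^{1/|S|}$. Apply Lemma B.2. ∎

*Proof of Theorem 3.2.* List $\mathcal I$ as $S_1,S_2,\dots$ in nondecreasing order of size. Starting from $M_0=M$, we construct models $M_k$ with the following properties.

1. $Q^{M_k}_{S_i}=Q'_{S_i}$ for $i\le k$.
2. $\|Q^{M_k}_A-Q'_A\|_A\le C\varepsilon$ for all $A\in\mathcal I$.
3. The kernels of $M_k$ differ from those of $M$ by at most $C\varepsilon^{1/m}$.
4. $\|Q^{M_k}_A-Q^M_A\|_\infty\le C\varepsilon$ for all $A\subseteq V$.

The constants may grow at each of the finitely many steps. By our convention on levels, we may assume $\varepsilon\le1$.

Given $M_k$, put $S=S_{k+1}$ and $f=Q'_S-Q^{M_k}_S$. Let $h$ be a sink of $S$. All components of $S\setminus h$ are smaller members of $\mathcal I$, so (2) and property 1 give

$$\int f\,dx_h=Q'_{S\setminus h}-Q^{M_k}_{S\setminus h}=0.$$

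By property 2 and Lemma B.3, $f$ has a pure, centered representation with $|\xi_v|\le C\varepsilon^{1/m}$. Take its latent variables independent of those of $M_k$, and append each one to the latent variable with the same index. Define $M_{k+1}$ by adding $\xi_v$ to the kernel at each $v\in S$.

Centering preserves normalization, and property 3 continues to hold. Assumption 2.3 then gives $M_{k+1}\in\mathcal M(\gamma+C\varepsilon^{1/m})$. In particular, its kernels lie in $[1/\Lambda,\Lambda]$.

By independence and purity, for every $A\subseteq V$,

$$Q^{M_{k+1}}_A=\sum_{B\subseteq A\cap S}Q^{M_k}_{A\setminus B}\ \mathbb E\prod_{v\in B}\xi_v=Q^{M_k}_A+\mathbf 1\{S\subseteq A\}\,f\,Q^{M_k}_{A\setminus S}. \tag{7}$$

This corrects $Q_S$ exactly. No earlier set contains $S$, so property 1 holds. Property 4 follows from $\|f\|_\infty\le\|f\|_S$.

If $S\subseteq A\in\mathcal I$, use the factors $\xi_v$ on $S$ and the kernels of $M_k$ on $A\setminus S$. This representation shows that $\|fQ^{M_k}_{A\setminus S}\|_A\le C\varepsilon$. Property 2 now follows from (6) and (7).

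At the end, the functions for all components of $V$ agree with their targets. The density is therefore $p'$. Property 4 with $A=V\setminus T$ bounds the change in $\theta$. ∎

### B.2 Proof of Proposition 3.3 and Corollary 3.4

**Lemma B.4.** *Let $S\in\mathcal I$, let $f$ be a function of $x_{\mathrm{fa}(S)}$, and let $\omega$ be a rounding of resolution $N$.*

- *(a) If two families of factors on the same latent variables are bounded by $2\Lambda$ and differ by at most $\tau$, then the functions they represent differ by at most $C\tau$ in $\|\cdot\|_S$.*
- *(b) If $f$ is constant on cells, then $\|f\|_S\le CN^{mD}\|f\|_\infty$.*
- *(c) If $f\in C^r$, then $\|f\|_S\le C\|f\|_{C^r}$ and $\|f-f\circ\omega\|_S\le C\|f\|_{C^r}/N$.*

*Proof.* For (a), replace the factors one at a time and apply (6).

For the other parts, consider a product of functions of single nodes in $\mathrm{fa}(S)$. Its network norm is at most the product of their supremum norms. Indeed, a function of $x_w$ can be assigned to any $v\in S$ with $w\in\mathrm{fa}(v)$.

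In (b), $f$ is a combination of at most $K_N$ products of indicators. Thus (6) gives $\|f\|_S\le K_N^{|S|}\|f\|_\infty$.

For (c), fix the categorical coordinates and extend $f$ to a periodic $C^r$ function on a larger cube, with comparable norm. Expand it in products of sines and cosines. The coefficients at frequency $k$ are at most $C\|f\|_{C^r}(1+|k|)^{-r}$.

Each such product $e_k$ has network norm at most one. Rounding one node at a time gives $\|e_k-e_k\circ\omega\|_S\le C|k|/N$. Both assertions now follow from (6), after summing over categorical values, because

$$\sum_{k\in\mathbb Z^D}(1+|k|)^{-(r-1)/|S|}<\infty.$$

The sum converges since $(r-1)/|S|>D$. ∎

Part (a) when $s=1$, and part (c) with Lemma B.1 when $s>r$, give

$$\|Q_S-Q_S\circ\omega\|_S\le C/N\qquad(p\in\mathcal P_s,\ S\in\mathcal I). \tag{8}$$

For $p\in\mathcal P_s$ we always use the continuous versions of $Q_S$.

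*Proof of Proposition 3.3.* Put $\varepsilon=\|p-p'\|_\infty$ and $f=Q_S-Q'_S$. We may assume $\varepsilon>0$. Lemma B.1 gives $\|f\|_\infty\le C\varepsilon$.

If $D=0$, use Lemma B.4(b).

If $s>r$, use Lemma B.4(c) and the interpolation inequality
$$\|f\|_{C^r}\le C\|f\|_\infty^{1-r/s}\|f\|_{C^s}^{r/s}.$$

If $s=1$, write $f=(f-f\circ\omega)+f\circ\omega$. By (8) and Lemma B.4(b), $\|f\|_S\le C(N^{-1}+N^{mD}\varepsilon)$. Take $N=\lceil\varepsilon^{-1/r}\rceil$. ∎

*Proof of Corollary 3.4.* Choose a bounded confounding scale with $M\in\mathcal M(0)$. By Lemmas B.1 and B.4(c), $d(p^M,p')\to0$ as $p'\to p^M$ in $C^r$. Apply Theorem 3.2. ∎

### B.3 Proof of Results in Section 3.2

*Proof of Proposition 3.5.* Put $\tau=N^{-1/3}$, and write $Q_S$ for the functions associated with $p$.

**Step 1: Choose a rounding.** At every continuous node, draw the representative of each subcube uniformly, with all draws independent. Then $\omega(x)$ is uniform on the cell of $x$. Hence $\mathbb E_\omega\int g\circ\omega=\int g$ for every bounded measurable $g$.

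Define the normalization error

$$e_v(x_{\mathrm{pa}(v)};u)=\int q_v(\omega(x);u)\,dx_v-1.$$

It vanishes at categorical nodes. At a continuous node, condition on the representatives of its parents. Then $1+e_v$ has mean one and is an average of at least $N$ independent variables in $[0,\Lambda]$. Hoeffding's inequality gives
$$P_\omega(|e_v|>\tau)\le2\exp(-2N^{1/3}/\Lambda^2).$$

Call $u$ *bad for $v$* if $|e_v|>\tau$ on some cell, and *good* otherwise. Let $b(\omega)$ be the probability that $U_{\mathrm{lat}(v)}$ is bad for some $v$. A union bound gives

$$\mathbb E_\omega b\le CN^D\exp(-2N^{1/3}/\Lambda^2). \tag{9}$$

The variable $G(\omega)=\int(\varphi Q^M_{V\setminus T})\circ\omega\,dx$ has mean $\theta(M)$. Changing one of the $N^{d_v}$ representatives at node $v$ changes $G$ by at most $CN^{-d_v}$. The Efron–Stein inequality gives

$$\mathbb E_\omega(G-\theta(M))^2\le C/N. \tag{10}$$

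Finally, bound a maximum over cells by their sum and use Lemma B.1:

$$\mathbb E_\omega\sum_{S\in\mathcal I}\|(Q^M_S-Q_S)\circ\omega\|_\infty\le K_N\sum_{S\in\mathcal I}\|Q^M_S-Q_S\|_1\le CN^D\varepsilon. \tag{11}$$

By Markov's inequality, we can fix $\omega$ so that each of the three random quantities in (9)–(11) is at most four times its mean. For $N\ge C$, we have $b<1$.

**Step 2: Normalize the kernels.** Put $\tilde q_v=q_v\circ\omega-e_v$ at good values of $u$, and $\tilde q_v=q_v\circ\omega$ at bad values. Let $\tilde Q_A=\mathbb E\prod_{v\in A}\tilde q_v$.

Define $M_N$ to use $\tilde q_v(\cdot\,;u)$ at good values. At bad values, it uses $\tilde q_v(\cdot\,;u_v)$ for one fixed good value $u_v$. These kernels are normalized and constant on cells. By Assumption 2.3, they lie in $\mathcal C_v(\gamma+\Lambda/N+\Lambda\tau)$.

For every $A\subseteq V$,
$$|Q^{M_N}_A-\tilde Q_A|\le Cb,\qquad |\tilde Q_A-Q^M_A\circ\omega|\le C\tau.$$
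Since $\varphi$ is Lipschitz, (9) and (10) imply $|\theta(M_N)-\theta(M)|\le C\tau$.

**Step 3: Bound the fitting error.** For $S\in\mathcal I$, write

$$Q^{M_N}_S-Q_S=(Q^{M_N}_S-\tilde Q_S)+(\tilde Q_S-Q^M_S\circ\omega)+(Q^M_S-Q_S)\circ\omega+(Q_S\circ\omega-Q_S).$$

The four network norms are bounded as follows.

- The first is at most $CN^{mD}b\le C\tau$, by Lemma B.4(b) and (9).
- The second is at most $C\tau$, by Lemma B.4(a).
- The third is at most $CN^{(m+1)D}\varepsilon$, by Lemma B.4(b) and (11).
- The fourth is at most $C/N$, by (8).

Inequality (6) gives the required bound on $d$.

**Step 4: Make the latent variables finite.** The $K_N$ values of $p^{M_N}$ and the number $\theta(M_N)$ form a vector in $\mathbb R^{K_N+1}$. With the other latent distributions fixed, this vector is the mean of a bounded function of $U_j$. By Carathéodory's theorem, it is a convex combination of at most $K_N+2$ values of that function.

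Replace the law of $U_j$ by the corresponding finite law, and repeat for every $j$. This preserves the density, the query and the level. ∎

*Proof of Theorem 3.6.* The case $\varepsilon=0$ is immediate. Otherwise apply Proposition 3.5 with $N=\lceil\varepsilon^{-3mc_0}\rceil$. The convention on levels ensures that $N$ is large enough. The changes in level and query, and the distance $d(p^{M_N},p)$, are all at most $C\varepsilon^{mc_0}$. Apply Theorem 3.2 to $M_N$. ∎

## C Proof of Convergence Rates

### C.1 Instrumental Variable Counterexample (Theorem 4.1)

**Step 1: Reduce to four types.** Put $R=1-2\eta\in[1/2,1]$, and write $P(Y=1\mid t,u)=\eta+Ry_t(u)$. Given $U=u$, draw a type $(a,b)\in\{0,1\}^2$ with independent coordinates of means $y_0(u)$ and $y_1(u)$. Let $\nu_{ab}$ be the probability of that type, and put

$$f_{ab}(z)=\mathbb E\big[P(T=1\mid z,U)\,\mathbf 1\{\text{type}=ab\}\big].$$

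These functions are Lipschitz and satisfy

$$\eta\nu_{ab}\le f_{ab}\le(1-\eta)\nu_{ab},\qquad |f'_{ab}|\le L\nu_{ab}. \tag{12}$$

Conversely, any probability vector $\nu$ and Lipschitz functions $f$ satisfying (12) define a model with a four-valued confounder. The ATE is $R(\nu_{01}-\nu_{10})$. The observed distribution determines, and is determined by, the three functions

$$f_{01}+f_{11},\qquad f_{00}+f_{10},\qquad \nu_{00}+\nu_{01}-f_{00}-f_{01}. \tag{13}$$

**Step 2: Construct the true model.** Put $\ell=3R/L\le1$. Divide $[0,\ell]$ into six equal intervals and assign them cyclically to sets $Z_1,Z_2,Z_3$. Each set has length $R/L$.

Take $\nu_{ab}=1/4$ and $f_{ab}=w_{ab}/4$. The functions $w_{ab}$ are continuous, constant on $[\ell,1]$, and have the following slopes in units of $L$.

| | $Z_1$ | $Z_2$ | $Z_3$ |
|---|---|---|---|
| $w_{00}$ | $1/3$ | $1/3$ | $1/3$ |
| $w_{01}$ | $1$ | $-1/2$ | $-1/2$ |
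| $w_{10}$ | $-1/2$ | $1$ | $-1/2$ |
| $w_{11}$ | $1/2$ | $1/2$ | $-1$ |

Start $w_{00}$ at $\eta$, so that it ends at $1-\eta$. Each of the other three functions has oscillation $R/2$. Center its range at $1/2$.

For $j\ge1$, choose disjoint intervals $I_j\subset Z_1$ and $I'_j\subset Z_2$ of length $\ell_j>0$, with $\sum_j\ell_j\le R/(16L)$. Change the slope of $w_{10}$ on $I_j$, and that of $w_{01}$ on $I'_j$, to $L(1-2^{-j})$. Keep the values at $z=0$ fixed.

Let $M^*$ use all these changes, and let $M^{(J)}$ use those with $j\le J$. The changes move each $w_{ab}$ by at most $3R/32$. Thus, in all these models, each type other than $00$ satisfies the range constraints in (12) with margin at least $R/32$.

Each of the four observed outcomes receives a contribution from such a type. Hence $P(T=t,Y=y\mid z)\ge R^2/32\ge1/128$. Also,

$$\mathrm{TV}(P^{M^{(J)}},P^{M^*})\le\tfrac32L\sum_{j>J}\ell_j. \tag{14}$$

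**Step 3: The ATE is identified at $M^*$.** Let $(\nu,f)$ give the same distribution as $M^*$, and put $g=f_{00}-f^*_{00}$. By (13), the derivatives of $f_{01}-f^*_{01}$, $f_{10}-f^*_{10}$ and $f_{11}-f^*_{11}$ are $-g'$, $-g'$ and $g'$. The slope constraints therefore give, almost everywhere,

$$g'\ge L(\tfrac14-\nu_{01})\text{ on }Z_1,\qquad g'\ge L(\tfrac14-\nu_{10})\text{ on }Z_2,\qquad g'\ge L(\tfrac14-\nu_{11})\text{ on }Z_3. \tag{15}$$

Integrating yields $g(\ell)-g(0)\ge R(\nu_{00}-1/4)$. The range constraint gives $f_{00}(\ell)-f_{00}(0)\le R\nu_{00}$, which is the reverse inequality. Hence equality holds almost everywhere in (15).

On $I_j$ we now have
$$f'_{10}=L(\nu_{01}-2^{-j}/4)\le L\nu_{10}.$$
The interval $I'_j$ gives the symmetric inequality. Letting $j\to\infty$ shows that $\nu_{01}=\nu_{10}$, so the ATE is zero.

**Step 4: Construct alternatives.** Fix $J\ge1$ and put $\lambda=2^{-J}/100$. Let $g(0)=0$, with $g'=-L\lambda$ on $Z_1$, $g'=L\lambda$ on $Z_2$, and $g'=0$ elsewhere. Then $g(\ell)=0$ and $|g|\le\lambda$.

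Starting from $M^{(J)}$, set $\nu_{01}=1/4+\lambda$ and $\nu_{10}=1/4-\lambda$. Replace the four functions by

$$f_{00}+g,\qquad f_{01}+\lambda-g,\qquad f_{10}-g,\qquad f_{11}-\lambda+g.$$

The functions in (13) do not change. We check (12).

- Type $00$ has slope between $0$ and $L/4$ and keeps its endpoint values.
- The slopes of type $01$ on $Z_1$, type $10$ on $Z_2$, and type $11$ on $Z_3$ meet their new limits exactly.
- On $I_j$ with $j\le J$, type $10$ has slope $L(1/4-2^{-j}/4+\lambda)\le L(1/4-\lambda)$.
- On $I'_j$ with $j\le J$, type $01$ has slope between $0$ and $L/4$.
- All remaining slopes have absolute value at most $L(1/8+\lambda)\le L(1/4-\lambda)$.
- For types other than $00$, the margins in the range constraints shrink by at most $3\lambda<1/64\le R/32$.

We have obtained a model with the same distribution as $M^{(J)}$ and with ATE $2R\lambda\ge2^{-J}/100$.

**Step 5: Conclude.** With $J=1$, the sharp upper bounds at $M^*$ and $M^{(1)}$ differ by at least $1/200$. By (14), the lengths $\ell_j$ can be chosen to make their $n$-sample laws arbitrarily close in total variation. The sum of the two risks is at least the gap times one minus that distance. This proves part 1.

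For part 2 and large $n$, let $J_n$ be the largest integer with $2^{-J_n}/100\ge a_n$. Since $J_n\to\infty$, each value $J$ occurs for only finitely many $n$. Choose $\ell_j$ to decrease so quickly that the right side of (14) is at most $e^{-n}$ whenever $J_n=J$. Step 4 supplies $M_n$. ∎

### C.2 Proof of Theorem 4.2

Put $\rho_n=(\log n/n)^{s/(2s+D)}$. Let $\tilde p_n$ be the projection estimator onto piecewise polynomials of degree less than $s$, on cells of side comparable to $h=(\log n/n)^{1/(2s+D)}$.

Its bias is $O(h^s)$. By Bernstein's inequality and a union bound over coefficients, its random error is $O(\sqrt{\log n/(nh^D)})$ in supremum norm, with probability at least $1-n^{-2}$. This is the standard supremum norm analysis; see [9, Chapter 5].

The class $\mathcal P_s$ is totally bounded in supremum norm. Choose a finite $\rho_n$-net inside it, and let $\hat p_n$ be the element nearest to $\tilde p_n$. With probability at least $1-n^{-2}$, Proposition 3.3 gives

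$$d(\hat p_n,p^*)\le d_n:=C\rho_n^\kappa.$$

Work on this event. We have $d_n^{1/m}\le C(\log n/n)^\zeta$ and $N^{-c_0/4}\le1/n$. We may therefore choose $C_1$ so that the total change in level, and in the query, is at most $\delta_n$ in each argument below. For $n\ge C$, all levels remain below $2$.

**Lower inequality.** Take any $M\in\mathcal M(\gamma)$ with density $p^*$. Theorem 3.2 gives a model with density $\hat p_n$, changing the level and the query by at most $Cd_n^{1/m}$.

Apply Proposition 3.5 with $\varepsilon=0$. At a further cost of $CN^{-1/3}$, we get a tabular model $M_N$ with $d(p^{M_N},\hat p_n)\le CN^{-1/3}$. Factorization over the components of $V$ gives

$$\|p^{M_N}-\hat p_n\|_1\le CN^{-1/3}\le N^{-1/4}.$$

Thus $M_N$ is feasible in (3), and $\hat F_n(\gamma)\ge\theta(M)-\delta_n$. Take the supremum over $M$.

**Upper inequality.** Let $M$ be feasible in (3). Theorem 3.6 gives a model with density $\hat p_n$, changing the level and the query by at most $CN^{-c_0/4}\le C/n$. Theorem 3.2 then gives a model with density $p^*$, at a further cost of $Cd_n^{1/m}$.

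The resulting model lies in $\mathcal M(\gamma+2\delta_n)$, and its query is at least $\theta(M)-\delta_n$. This proves (4).

**Averaging.** The function $\overline F$ is nondecreasing on $[0,2]$ and takes values in $[-\Lambda,\Lambda]$. Hence

$$\int_0^1\big[\overline F(\gamma+2\delta_n)-\overline F(\gamma)\big]d\gamma=\int_1^{1+2\delta_n}\overline F-\int_0^{2\delta_n}\overline F\le4\Lambda\delta_n.$$

The exceptional event contributes at most $2\Lambda n^{-2}$ to the risk. This proves (5).

By Borel–Cantelli, almost surely (4) holds for all large $n$. A monotone function has a finite derivative almost everywhere. At each such point, (4) gives an error of $O(\delta_n)$. ∎

### C.3 Proof of Corollary 4.3

The function $g=p^M-p^*$ is bounded and $C$-Lipschitz. Kantorovich duality gives

$$\int g^2\,dx=\int g\,d(P^M-P^*)\le C\alpha.$$

If $a=\|g\|_\infty$, then $|g|\ge a/2$ on a set of measure at least $a^D/C$. Thus $a\le C\alpha^{1/(D+2)}$.

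Both densities belong to $\mathcal P_1$, so Proposition 3.3 gives $d(p^M,p^*)\le C\alpha^{1/(r(D+2))}$. Apply Theorem 3.2. ∎

## D Proof of Theorem 5.1

**The graph and the query.** Put $k=m-1$. The treatment $T$ takes values in $\{0,1,\dots,k\}$. There are outcomes $Y_i=(A_i,B_i)\in\{\pm1\}^2$, $1\le i\le k$. Each has parent $T$ and shares its own latent variable $U_i$ with $T$.

For a kernel at $Y_i$, write

$$\alpha_i(t)=\int a_i\,q_{Y_i}\,dy_i,\qquad \beta_i(t)=\int b_i\,q_{Y_i}\,dy_i,\qquad \bar\beta_i=\max_t|\beta_i(t)|.$$

These quantities depend on $U_i$. The query is

$$\theta=\sum_{i=1}^k\mathbb E[A_i\mid do(T=i)]=\sum_{i=1}^k\mathbb E\,\alpha_i(i).$$

**The scale.** Put $\rho_0=1/(12k)$ and $\rho=(1+\gamma)\rho_0$. Define $\mathcal C_T(\gamma)$ by

$$|1/q_T(i)-1|\le\rho\quad(1\le i\le k),\qquad |q_T(0)-1|\le2k\rho,$$

and define $\mathcal C_{Y_i}(\gamma)$ by

$$|q_{Y_i}-1|\le\rho,\qquad \max_t|\alpha_i(t)|+\bar\beta_i\le\rho.$$

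All kernels lie in $[1/2,3/2]$, and every inequality relaxes at a positive rate in $\gamma$. Thus Assumption 2.3 holds for large $\Lambda$.

**Two densities.** Let $\psi(t)=\mathbf 1\{t=1\}-\mathbf 1\{t=0\}$, and put

$$p_\Delta=1+\Delta\,\psi(t)\prod_i b_i,\qquad 0\le\Delta\le\rho_0^{k+1}/2.$$

This density comes from a model in $\mathcal M(0)$. Take the $U_i$ to be independent fair signs, and set

$$q_{Y_i}=1+\rho_0U_ib_i,\qquad q_T=1+\Delta\rho_0^{-k}\psi(t)\prod_iU_i.$$

**The bound at $p_0$.** Let $U_i=\pm1$ with probabilities $(1\pm\rho)/2$. Set

$$q_T(i)=\frac1{1+\rho U_i},\qquad q_{Y_i}=1+\rho U_ia_i\mathbf 1\{t=i\},$$

and determine $q_T(0)$ by normalization. This model belongs to $\mathcal M(\gamma)$.

At $t=i\ge1$, its density is $\frac12\sum_{u=\pm1}(1+\rho ua_i)=1$. At $t=0$, its density is $\mathbb Eq_T(0)=1$. Its query equals $k\rho^2$, so $\overline F(\gamma;p_0)\ge k\rho^2$.

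**The bound at $p_\Delta$.** Take any $M\in\mathcal M(\gamma)$ with density $p_\Delta$. Integrating over the outcomes against $1$, $a_i$ and $\prod_ib_i$ gives

$$\mathbb Eq_T(i)=1,\qquad \mathbb E[q_T(i)\alpha_i(i)]=0,\qquad \mathbb E\Big[q_T(1)\prod_i\beta_i(1)\Big]=\Delta.$$

By the last identity and independence, $\Delta\le2\prod_i\mathbb E\bar\beta_i$. Therefore $\sum_i\mathbb E\bar\beta_i\ge(\Delta/2)^{1/k}$.

The first two identities give

$$\mathbb E\alpha_i(i)=\mathbb E\Big[q_T(i)\Big(\frac1{q_T(i)}-1\Big)\alpha_i(i)\Big]\le\rho\,\mathbb E\big[q_T(i)(\rho-\bar\beta_i)\big]\le\rho^2-\frac\rho2\,\mathbb E\bar\beta_i.$$

Summing over $i$, we obtain at every level

$$\overline F(\gamma;p_0)-\overline F(\gamma;p_\Delta)\ge\frac{\rho_0}2\Big(\frac\Delta2\Big)^{1/k}. \tag{16}$$

**Indistinguishability.** For large $n$, take $\Delta=1/(2\sqrt n)$. The chi-squared divergence of $p_\Delta$ from $p_0$ is at most $\Delta^2$. The total variation distance between their $n$-sample laws is therefore at most $\frac12\sqrt{e^{1/4}-1}<\frac12$.

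At every $\gamma$, the two expected errors of any estimator sum to at least half the right side of (16). Integrating over $\gamma\in[0,1]$ gives the lower bound $C^{-1}n^{-1/(2k)}$. ∎
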